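\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Od}{\mathcal O_d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A short proof of the robust Stackelberg controllability for the heat equation with a boundary follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hern\'andez-Santamar\'ia and Peralta on the robust Stackelberg null controllability of the heat equation with a distributed leader and a boundary follower. As in their work, the leader's region meets the follower's observation region, the two penalization parameters are large, and the target decays at the final time. The original proof relies on a Carleman estimate for non-homogeneous boundary data in fractional Sobolev spaces. We replace it by a cut-off in a thin boundary layer and an elementary bound obtained from Duhamel's formula, so that only the classical Fursikov--Imanuvilov inequality is needed. The argument also allows any bounded profile for the boundary control and a larger class of targets.
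\end{abstract}

\noindent\textbf{Keywords:} Hierarchic control, robust control, null controllability, Carleman estimates.

\noindent\textbf{MSC2010:} 49J20; 93B05; 49K35

\section{Introduction}

A controlled system is often asked to meet several goals at once. The hierarchic control of J.-L. Lions \cite{Lions} ranks them: a \emph{follower} reacts optimally to each decision of a \emph{leader}, and the leader, who anticipates this reaction, has to reach a controllability goal.

For parabolic equations, exact controllability to trajectories in this framework was obtained in \cite{AFS}. In \cite{HT}, the task of the follower became a robust control problem in the sense of \cite{BTZ}, that is, a game against a disturbance; see \cite{MT} for the Navier--Stokes system. Followers acting on the boundary are studied in \cite{AFdS,DK} and, with the two goals exchanged, in \cite{Villa}.

Robustness and boundary controls were brought together by Hern\'andez-Santamar\'ia and Peralta \cite{HP}. Their first main result, \cite[Theorem 1.3]{HP}, deals with a boundary follower and a distributed leader. Its difficulty is that the two adjoint equations are coupled through a Dirichlet condition. In \cite{HP} this is overcome with the Carleman estimate of Imanuvilov, Puel and Yamamoto \cite{IPY} for boundary data in $H^{1/2,1/4}$. Here we prove the theorem without that estimate and without fractional spaces.

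\subsection{The problem and its formulation}

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set of class $C^2$, with outward normal $n$.\footnote{Connectedness is tacit in \cite{HP}, where it is needed to build the Carleman weight. It cannot be dropped: on a component that meets neither $\omega$ nor $\Od$, the state evolves freely.} Let $\omega,\Od\subset\Omega$ be nonempty open sets and let $T>0$. We write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and $Q_d=\Od\times(0,T)$. The norm of $L^2(E)$ is denoted by $\|\cdot\|_E$, and the characteristic function of $E$ by $\chi_E$. The state equation is
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y=\chi_\omega h+\psi&\text{in }Q,\\
y=\rho_\Gamma v&\text{on }\Sigma,\\
y(\cdot,0)=y^0&\text{in }\Omega,
\end{cases}
\end{equation}
where $h$ is the leader, $v$ the follower and $\psi$ the disturbance. In \cite{HP}, the profile $\rho_\Gamma$ is smooth, nonnegative and supported on the closure of an open set $\Gamma\subset\partial\Omega$. We only assume $\rho_\Gamma\in L^\infty(\partial\Omega)$.

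Given a target $y_d\in L^2(Q_d)$ and constants $\ell,\gamma>0$, set
\begin{equation}\label{cost}
J_r(v,\psi;h)=\frac12\|y-y_d\|_{Q_d}^2+\frac{\ell^2}2\|v\|_\Sigma^2-\frac{\gamma^2}2\|\psi\|_Q^2 .
\end{equation}
The problem has two stages.
\begin{enumerate}
\item[(i)] For each $h\in L^2(Q_\omega)$, find a \emph{saddle point} $(\bar v,\bar\psi)\in L^2(\Sigma)\times L^2(Q)$, that is, a pair such that
\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\qquad\forall (v,\psi)\in L^2(\Sigma)\times L^2(Q).
\]
\item[(ii)] Find $h$, of minimal norm, such that the state associated with $(h,\bar v,\bar\psi)$ satisfies $y(\cdot,T)=0$.
\end{enumerate}

\subsection{Main result}

\begin{theorem}\label{main}
Assume that $\omega\cap\Od\neq\emptyset$. There exist $\gamma_0,\ell_0,M,C>0$ such that the following holds with $\varrho_1(t)=e^{M/(T-t)}$. Let $\gamma>\gamma_0$, $\ell>\ell_0$, $y^0\in H^{-1}(\Omega)$ and $\varrho_1y_d\in L^2(Q_d)$. Then \eqref{cost} has a unique saddle point $(\bar v,\bar\psi)$ for every $h\in L^2(Q_\omega)$, and $h$ can be chosen so that the corresponding solution of \eqref{state} satisfies $y(\cdot,T)=0$. Exactly one such leader $\bar h$ has minimal norm, and
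\begin{equation}\label{bound}
\|\bar h\|_{Q_\omega}\le C\big(\|y^0\|_{H^{-1}(\Omega)}+\|\varrho_1y_d\|_{Q_d}\big).
\end{equation}
\end{theorem}

This contains \cite[Theorem 1.3]{HP}. It is slightly more general, since $\rho_\Gamma=\chi_\Gamma$ is allowed and the weight produced in \cite{HP} grows like $e^{c/(T-t)^4}$.

As in \cite{AFS,HT,HP}, we reduce the theorem to an observability inequality for a backward state $\varphi$ coupled with a forward state $\theta$. The simplification comes from the unweighted bound
\[
\|\theta(t)\|_\Omega\le C\eps\,(b-t)^{-1/2}\|\varphi(b)\|_\Omega\quad(t<b),\qquad\text{where }\eps:=\max\{\ell^{-2},\gamma^{-2}\}.
\]
In a thin layer along $\Sigma$, the Carleman weight is comparable to a function of time alone, so this bound controls $\theta$ there. We may therefore cut $\theta$ off in the layer, and its boundary values never enter a Carleman estimate. The same bound takes care of the degeneracy of the weight at $t=0$.

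Section \ref{proof} contains the proof, first for the saddle point and then for the null controllability. Section \ref{remarks} collects some comments.

\section{The case with boundary follower and distributed leader}\label{proof}

Constants $C$ depend only on $\Omega,\omega,\Od,T$ and $\|\rho_\Gamma\|_{L^\infty}$, and never on $\ell$ or $\gamma$. We shall require finitely many times that $\eps\le1$ be small in terms of these data. This determines $\ell_0$ and $\gamma_0$.

\subsection{Existence, uniqueness and characterization of the saddle point}

We first recall some standard facts. Let $S(t)$ be the Dirichlet heat semigroup on $L^2(\Omega)$, let $\mathcal D=H^2(\Omega)\cap H^1_0(\Omega)$ and $U=L^2(\partial\Omega)\times L^2(\Omega)$, and define
\[
B:\mathcal D\to U,\quad Bu=(-\rho_\Gamma\partial_nu,\,u),\qquad\qquad K(t)=BS(t):L^2(\Omega)\to U .
\]
We have $\|S(t)u\|_{H^k(\Omega)}\le Ct^{-k/2}\|u\|_\Omega$ for $k=0,1,2$ and $0<t\le T$. The trace inequality $\|z\|^2_{\partial\Omega}\le C\|z\|_\Omega\|z\|_{H^1(\Omega)}$, applied to $z=\nabla S(t)u$, then gives
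\begin{equation}\label{kernel}
\|K(t)\|\le Ct^{-3/4},\qquad\text{so that}\qquad C_0:=\int_0^T\|K(t)\|\dd t<\infty .
\end{equation}

For $g\in L^2(Q)$ and $\varphi^T\in H_0^1(\Omega)$, the problem
\begin{equation}\label{back}
-\varphi_t-\Delta\varphi=g\ \text{ in }Q,\qquad\varphi=0\ \text{ on }\Sigma,\qquad\varphi(T)=\varphi^T
\end{equation}
has a unique solution in $H^{2,1}(Q):=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. It depends continuously on the data and belongs to $C([0,T];H^1_0(\Omega))$. For $0\le t<b\le T$, Duhamel's formula gives
\begin{align}
\varphi(t)&=S(b-t)\varphi(b)+\int_t^bS(r-t)g(r)\dd r,\label{duh}\\
B\varphi(t)&=K(b-t)\varphi(b)+\int_t^bK(r-t)g(r)\dd r\qquad\text{(for a.e. $t$)}.\label{duhB}
\end{align}
(One may move $B$ under the integral when $g\in L^2(0,T;\mathcal D)$, and then in general by density.) The solution of \eqref{state} is understood by transposition \cite{LM}. Writing $f=(v,\psi)\in L^2(0,T;U)$, it is the unique $y\in L^2(Q)\cap C([0,T];H^{-1}(\Omega))$ such that
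\begin{equation}\label{transp}
\langle y(T),\varphi^T\rangle+\iint_Qyg=\langle y^0,\varphi(0)\rangle+\iint_{Q_\omega}h\varphi+\int_0^T(f,B\varphi)_U\dd t
\end{equation}
for all solutions of \eqref{back}. Let $Lf$ be the state for $y^0=0$ and $h=0$. By \eqref{duhB} and \eqref{transp} with $\varphi^T=0$,
\begin{equation}\label{L}
L^*g(t)=\int_t^TK(r-t)g(r)\dd r,\qquad Lf(t)=\int_0^tK(t-r)^*f(r)\dd r .
\end{equation}
By Young's inequality, $L$ and $L^*$ have norm at most $C_0$, both for the $L^2$ and for the $L^\infty$ norms in time. This way of representing boundary inputs is classical, see \cite{Wash,LT}. Finally, define
\[
\Lambda(v,\psi)=(-\ell^{-2}v,\gamma^{-2}\psi),
\]
a self-adjoint operator on $U$ of norm $\eps$.

\begin{proposition}\label{saddle}
Let $\eps C_0^2<1$. For all $y^0\in H^{-1}(\Omega)$, $h\in L^2(Q_\omega)$ and $y_d\in L^2(Q_d)$, the functional $J_r$ has a unique saddle point $f=(\bar v,\bar\psi)$. It is characterized by
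\begin{equation}\label{opt}
f=\Lambda L^*\big(\chi_{\Od}(y-y_d)\big).
\end{equation}
\end{proposition}

\begin{proof}
The state is $Lf$ plus a function independent of $f$. The quadratic functional $J_r$ is thus convex in $v$, and it is concave in $\psi$ because $\gamma>C_0$. Hence its saddle points are exactly its critical points, that is, the solutions of \eqref{opt}. The right-hand side of \eqref{opt} is a contraction of $f\in L^2(0,T;U)$, with constant at most $\eps C_0^2$.
\end{proof}

\subsection{Null controllability}

For $\varphi^T\in\mathcal D$, consider the adjoint system\footnote{In \cite{HP} the boundary condition is written with $\rho_\Gamma$ instead of $\rho_\Gamma^2$. One factor comes from \eqref{state} and the other from \eqref{opt}; the difference has no effect on the argument.}
\begin{equation}\label{adj}
\begin{cases}
-\varphi_t-\Delta\varphi=\chi_{\Od}\theta,\qquad\theta_t-\Delta\theta=\gamma^{-2}\varphi&\text{in }Q,\\
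\varphi=0,\qquad\theta=\ell^{-2}\rho_\Gamma^2\,\partial_n\varphi&\text{on }\Sigma,\\
\varphi(T)=\varphi^T,\qquad\theta(0)=0&\text{in }\Omega .
\end{cases}
\end{equation}
This means that $\varphi$ solves \eqref{back} with $g=\chi_{\Od}\theta$ and that $\theta=L\Lambda B\varphi$. By \eqref{duhB}, it amounts to
\[
\theta=L\Lambda\big(BS(T-\cdot)\varphi^T+L^*(\chi_{\Od}\theta)\big).
\]
Since $\varphi^T\in\mathcal D$, the function $BS(T-\cdot)\varphi^T$ is bounded with values in $U$. For $\eps C_0^2<1$, the contraction principle gives a unique solution $\theta\in L^\infty(0,T;L^2(\Omega))$, which depends linearly on $\varphi^T$. The integral in \eqref{L} defines $\theta(t)$ for every $t$. By interior regularity for the heat equation, $\theta\in H^{2,1}_{\rm loc}(Q)$.

\begin{proposition}\label{obs}
Assume that $\omega\cap\Od\ne\emptyset$. There exist $M,C>0$ such that, for $\eps$ small enough and all $\varphi^T\in\mathcal D$,
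\begin{equation}\label{obsineq}
\|\varphi(0)\|_{H^1_0(\Omega)}+\|e^{-M/(T-t)}\theta\|_Q\le C\|\varphi\|_{Q_\omega}.
\end{equation}
\end{proposition}

Before proving this inequality, we deduce the theorem from it by the usual duality argument.

\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be the saddle point associated with $h$. By \eqref{opt} and $\theta=L\Lambda B\varphi$, we have $\int_0^T(f,B\varphi)_U\dd t=\iint_{Q_d}(y-y_d)\theta$. Hence \eqref{transp} becomes
\[
\langle y(T),\varphi^T\rangle=\iint_{Q_\omega}h\varphi-F,\qquad F:=\iint_{Q_d}y_d\theta-\langle y^0,\varphi(0)\rangle .
\]
By \eqref{obsineq}, $\varphi|_{Q_\omega}\mapsto F$ is a well-defined linear form on $V=\{\varphi|_{Q_\omega}:\varphi^T\in\mathcal D\}\subset L^2(Q_\omega)$, with norm bounded by the right-hand side of \eqref{bound}. Let $\bar h\in\overline V$ be its Riesz representative. Since $\mathcal D$ is dense in $H_0^1(\Omega)$, we have $y(T)=0$ if and only if $h\in\bar h+V^\perp$. The unique element of minimal norm of this set is $\bar h$.
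\end{proof}

The next lemma is the only place in the proof of \eqref{obsineq} where the boundary condition on $\theta$ is used.

\begin{lemma}\label{key}
For $\eps$ small enough, the solutions of \eqref{adj} satisfy
\begin{equation}\label{keyineq}
\|\theta(t)\|_\Omega\le C\eps\,(b-t)^{-1/2}\|\varphi(b)\|_\Omega,\qquad0<t<b\le T .
\end{equation}
\end{lemma}

\begin{proof}
Fix $b$ and let $A=\sup_{0<t<b}(b-t)^{1/2}\|\theta(t)\|_\Omega$, which is finite. By \eqref{kernel} and \eqref{duhB}, for a.e.\ $t<b$,
\[
\|B\varphi(t)\|_U\le C(b-t)^{-3/4}\|\varphi(b)\|_\Omega+CA\int_t^b(r-t)^{-3/4}(b-r)^{-1/2}\dd r\le C\big(\|\varphi(b)\|_\Omega+A\big)(b-t)^{-3/4},
\]
because the integral is a constant multiple of $(b-t)^{-1/4}$. We insert this in $\theta=L\Lambda B\varphi$ and use
\[
\int_0^t(t-r)^{-3/4}(b-r)^{-3/4}\dd r\le(b-t)^{-1/2}\int_0^\infty z^{-3/4}(1+z)^{-3/4}\dd z=C(b-t)^{-1/2}.
\]
The result is $A\le C\eps(\|\varphi(b)\|_\Omega+A)$, which gives \eqref{keyineq} when $C\eps\le1/2$.
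\end{proof}

\subsubsection*{The Carleman estimate}

Fix a ball $\omega_0\subset\subset\omega\cap\Od$ and put $Q_0=\omega_0\times(0,T)$. The only result from control theory that we use is the zero-order part of the classical inequality for a single heat equation with homogeneous Dirichlet data, see \cite[Ch.~I]{FI} or \cite[Lemma 1.3]{FG}.

\begin{lemma}[Fursikov--Imanuvilov]\label{FIlemma}
There exist $\eta\in C^2(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, and constants $a>\max\eta$ and $s_0,C>0$ with the following property. If $s\ge s_0$ and
\[
\tau(t)=\frac{s}{t(T-t)},\qquad w(x,t)=e^{-\tau(t)(a-\eta(x))},
\]
then every $u\in H^{2,1}(Q)$ vanishing on $\Sigma$ satisfies, for either sign,
\begin{equation}\label{FI}
\|\tau^{3/2}wu\|_Q\le C\big(\|w(u_t\pm\Delta u)\|_Q+\|\tau^{3/2}wu\|_{Q_0}\big).
\end{equation}
\end{lemma}

In the usual notation, the parameter $\lambda$ has been fixed, $\eta$ is a positive multiple of $e^{\lambda\eta^0}-1$ and $w=e^{-s\alpha}$. The two signs are exchanged by $t\mapsto T-t$. We take $s\ge\max\{s_0,T,T^2\}$, so that
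\begin{equation}\label{tau}
\tau\ge4s/T^2\ge4,\qquad|(1/\tau)'|\le1,\qquad|\tau'|\le\tau^2 .
\end{equation}
Let $w_*(t)=e^{-a\tau(t)}\le w$ be the value of the weight on $\Sigma$. Note that $\tau^kw$ is bounded for every $k\ge0$.

Fix $\kappa\in C^\infty(\mathbb R;[0,1])$ with $\kappa=0$ on $(-\infty,1]$ and $\kappa=1$ on $[2,\infty)$. Inequality \eqref{FI} remains true if $u\in L^2(Q)$ vanishes on $\Sigma$ and is of class $H^{2,1}$ only on each $\Omega\times(\delta,T-\delta)$. Indeed, apply it to $\kappa(j/\tau)u$ and let $j\to\infty$. The additional term is at most $C\|\chi_{\{\tau\ge j/2\}}\tau wu\|_Q$, which tends to $0$.

We also need Caccioppoli's inequality. Let $\mu\in C^1(Q)$ vanish in a neighborhood of $\Sigma$ and tend to $0$ uniformly as $t\to0$. Multiplying the equation of $\theta$ by $2\mu^2\theta$ gives
\[
\frac{\mathrm d}{\mathrm dt}\|\mu\theta\|_\Omega^2+2\|\mu\nabla\theta\|_\Omega^2=\int_\Omega\big(2\mu\mu_t\theta^2-4\mu\theta\,\nabla\mu\cdot\nabla\theta+2\gamma^{-2}\mu^2\varphi\theta\big).
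\]
Since $\theta\in L^\infty(0,T;L^2(\Omega))$, Young's inequality and integration in time yield
\begin{equation}\label{cacc}
\|\mu\nabla\theta\|_Q^2\le\iint_Q\big(4|\nabla\mu|^2+2|\mu\mu_t|+\mu^2\big)\theta^2+\eps^2\|\mu\varphi\|_Q^2 .
\end{equation}

\begin{proposition}\label{carl}
There exist $s$ and $C$ such that, for $\eps$ small enough, the solutions of \eqref{adj} satisfy
\begin{equation}\label{carlineq}
\|\tau^{3/2}w\varphi\|_Q\le C\|\varphi\|_{Q_\omega}.
\end{equation}
\end{proposition}

\begin{proof}
Write $P=\partial_t-\Delta$.

\smallskip\noindent\textit{Step 1. Cutting off the boundary layer.} In this step the constants do not depend on $s$. Set
\[
u=\tau^{-3/2}\kappa(\tau\eta)\,\theta .
\]
This function vanishes near $\Sigma$, so \eqref{FI} applies to it. The cut-off $\kappa(\tau\eta)$ equals $1$ outside the layer $\{\tau\eta\le2\}$, and in the layer $w\le e^2w_*$. In particular,
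\begin{equation}\label{split}
w|\theta|\le\tau^{3/2}w|u|+e^2w_*|\theta| .
\end{equation}
We compute
\[
\tau^{3/2}Pu=\kappa(\tau\eta)\Big(\gamma^{-2}\varphi-\frac{3\tau'}{2\tau}\theta\Big)+\theta\,P\big(\kappa(\tau\eta)\big)-2\tau\kappa'(\tau\eta)\nabla\eta\cdot\nabla\theta .
\]
The last two terms are supported in the layer, and $|P(\kappa(\tau\eta))|\le C\tau^2$ by \eqref{tau}. Therefore
\[
w|Pu|\le C\big(\eps w|\varphi|+\tau^{-1/2}w|\theta|+\tau^{1/2}w_*|\theta|+|\mu\nabla\theta|\big),\qquad\mu:=\tau^{-1/2}w_*\kappa'(\tau\eta).
\]
Here $|\mu|\le C\tau^{-1/2}w_*$, $|\nabla\mu|\le C\tau^{1/2}w_*$ and $|\mu_t|\le C\tau^{3/2}w_*$, so \eqref{cacc} gives
\[
\|\mu\nabla\theta\|_Q\le C\big(\|\tau^{1/2}w_*\theta\|_Q+\eps\|w\varphi\|_Q\big).
\]
From \eqref{split} and \eqref{FI} we now obtain
\[
\|w\theta\|_Q\le C\big(\|\tau^{-1/2}w\theta\|_Q+\eps\|w\varphi\|_Q+\|\tau^{1/2}w_*\theta\|_Q+\|w\theta\|_{Q_0}\big).
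\]
All these norms are finite. Since $\tau\ge4s/T^2$, the first term on the right is absorbed when $s$ is large. We fix such an $s$, independent of $\eps$, for the rest of the paper. Thus
\begin{equation}\label{step1}
\|w\theta\|_Q\le C\big(\eps\|w\varphi\|_Q+\|\tau^{1/2}w_*\theta\|_Q+\|w\theta\|_{Q_0}\big).
\end{equation}

\smallskip\noindent\textit{Step 2. The layer term.} We use Lemma \ref{key} with $b=b(t)=t+\tau(t)^{-2}$. By \eqref{tau}, $b'\ge1/2$. Since $b(t)-t$ vanishes at both endpoints, $b$ is a diffeomorphism of $(0,T)$ onto itself. Moreover $|1/\tau(b)-1/\tau(t)|\le\tau(t)^{-2}$, which together with $\tau\ge4$ implies
\[
|\tau(b)-\tau(t)|\le\tau(b)/\tau(t)\le4/3 .
\]
The values of $\tau^3w_*^2$ at $t$ and at $b(t)$ are therefore comparable. By \eqref{keyineq} and a change of variable,
\begin{equation}\label{step2}
\|\tau^{1/2}w_*\theta\|_Q^2\le C\eps^2\int_0^T\tau(t)^3w_*(t)^2\|\varphi(b(t))\|_\Omega^2\dd t\le C\eps^2\|\tau^{3/2}w_*\varphi\|_Q^2 .
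\end{equation}

\smallskip\noindent\textit{Step 3. The local term.} We argue as in \cite{dT}, but no exponential weight is needed. Take a nonnegative $\zeta_0\in C_c^\infty(\omega\cap\Od)$ equal to $1$ on $\omega_0$, and let $\zeta=t(T-t)\zeta_0(x)$. Inequality \eqref{cacc} with $\mu=\zeta^3$ gives $\|\zeta^3\nabla\theta\|_Q\le C(\|\zeta^2\theta\|_Q+\|\varphi\|_{Q_\omega})$. Also,
\[
|P(\zeta^4\theta)|\le C\big(\zeta^4|\varphi|+\zeta^2|\theta|+\zeta^3|\nabla\theta|\big).
\]
On the support of $\zeta$ we have $\theta=-\varphi_t-\Delta\varphi$, and $\zeta$ vanishes at $t=0$ and $t=T$. Integrating by parts,
\[
\|\zeta^2\theta\|_Q^2=\iint_Q\varphi\,P(\zeta^4\theta)\le C\|\varphi\|_{Q_\omega}\big(\|\varphi\|_{Q_\omega}+\|\zeta^2\theta\|_Q\big).
\]
As $w\le C\zeta^2$ in $Q_0$, it follows that
\begin{equation}\label{step3}
\|w\theta\|_{Q_0}\le C\|\zeta^2\theta\|_Q\le C\|\varphi\|_{Q_\omega}.
\end{equation}

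\smallskip
Finally, we apply \eqref{FI} to $\varphi$ and use \eqref{step1}--\eqref{step3} and $w_*\le w$:
\[
\|\tau^{3/2}w\varphi\|_Q\le C\big(\|w\theta\|_Q+\|\varphi\|_{Q_\omega}\big)\le C\eps\|\tau^{3/2}w\varphi\|_Q+C\|\varphi\|_{Q_\omega}.
\]
This proves \eqref{carlineq} when $C\eps\le1/2$.
\end{proof}

\subsubsection*{The observability inequality}

\begin{proof}[Proof of Proposition \ref{obs}]
For $t\in(0,T)$, take now $b=(t+T)/2\ge T/2$. By \eqref{duh} and Lemma \ref{key},
\begin{gather*}
\|\varphi(0)\|_{H_0^1(\Omega)}\le C\Big(b^{-1/2}+\int_0^br^{-1/2}(b-r)^{-1/2}\dd r\Big)\|\varphi(b)\|_\Omega\le C\|\varphi(b)\|_\Omega,\\
\|\theta(t)\|_\Omega\le C(T-t)^{-1/2}\|\varphi(b)\|_\Omega .
\end{gather*}
Since $\tau(b)\le4s/(T(T-t))$, the choice $M=1+4as/T$ gives
\[
e^{-M/(T-t)}\big(\|\varphi(0)\|_{H^1_0(\Omega)}+\|\theta(t)\|_\Omega\big)\le Cw_*(b)\|\varphi(b)\|_\Omega .
\]
We square this inequality and integrate over $t\in(0,T)$. The left-hand side of \eqref{obsineq} is then bounded by $C\|w_*\varphi\|_Q$, which is at most $C\|\varphi\|_{Q_\omega}$ by \eqref{carlineq}. This proves Proposition \ref{obs} and completes the proof of Theorem \ref{main}.
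\end{proof}

\section{Concluding remarks}\label{remarks}

\begin{enumerate}
\item \textit{Comparison with the original proof.} Both proofs use duality, Lemma \ref{FIlemma} and the elimination of the local term in $\theta$. The proof in \cite{HP} needs in addition the estimate of \cite{IPY}, the trace and lifting theory in $H^{1/2,1/4}(\Sigma)$, weighted $H^{2,1}$ estimates to absorb two boundary norms, and a second family of weights with energy estimates near $t=0$. Lemma \ref{key} and the cut-off $\kappa(\tau\eta)$ replace all of these. Since the boundary datum of $\theta$ is never differentiated, $\rho_\Gamma$ need not be smooth.

\item \textit{On the hypotheses.} The condition $\omega\cap\Od\neq\emptyset$ is used only in Step 3. The cut-off in Step 1 costs a factor $\tau^{1/2}$, and Lemma \ref{key} costs a factor $\eps\tau$ in Step 2. Their product matches the gain $\tau^{3/2}$ in \eqref{FI}, and the largeness of $\ell$ and $\gamma$ closes the estimate.

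\item \textit{A leader on the boundary.} Theorems 1.4 and 1.5 of \cite{HP} concern other configurations, in which the leader acts on $\partial\Omega$. They are obtained there by separate arguments that do not use \cite{IPY}, and they are not treated here.
\end{enumerate}

\end{document}
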